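# Bounded Binary Polynomials of Degree o(n) Are Realized Exactly with n/2 + o(n) Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The acceptance probability of a quantum query algorithm is a polynomial on $\{-1,1\}^n$ with values in $[0,1]$. We prove an exact converse: every such polynomial of degree $d$ is the acceptance probability of an algorithm with at most $(n+3d)/2+O(\sqrt{n\log n})$ queries, without error or rescaling. In particular, every Boolean function of degree $o(n)$ is computed with certainty using at most $n/2+o(n)$ queries. For polynomials with values in $[0,1/2]$ and $2\le d\le n$, the worst-case number of queries is exactly $\lceil (n+d-1)/2\rceil$. This is the order at which Sakaue, Takeda, Kim and Ito proved Lasserre's hierarchy to be exact. For values in $[0,1-\eta]$ with $0<\eta\le1/2$, a further $O(\sqrt{n\log(1/\eta)})$ queries suffice. The upper bounds have analogues for distributions with any number of outcomes. For polynomials attaining both $0$ and $1$, we do not determine the best coefficient of $d$.

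**Keywords.** Binary polynomials, Lasserre's hierarchy, exact quantum query algorithms, converses to the polynomial method, Gram matrices.

**AMS Classification.** 90C22, 68Q12, 81P68.

## 1 Introduction

The subject of this paper is a system of polynomials of degree at most $d$, where $1\le d\le n$, such that

$$
p_1(x),\dots,p_K(x)\ge 0,\qquad p_1(x)+\cdots+p_K(x)=1\qquad (x\in\{-1,1\}^n). \tag{1}
$$

A quantum algorithm with query access to $x$ *realizes* (1) if it outputs $j$ with probability exactly $p_j(x)$ on every input. The case $K=2$ covers all polynomials with values in $[0,1]$. It includes the exact computation of Boolean functions and every normalized objective function of a binary polynomial optimization problem (POP). Reading all of $x$ takes $n$ queries, and we ask how many can be saved. Only queries are counted.

The output probabilities of a $T$-query algorithm are sums of squares of polynomials of degree at most $T$ [7]. A realization is therefore a special certificate in Lasserre's hierarchy of semidefinite (SDP) relaxations. Extending the quadratic case of Fawzi, Saunderson and Parrilo [12], Sakaue, Takeda, Kim and Ito [20] showed that certificates always exist at the order

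$$
\omega:=\lceil (n+d-1)/2\rceil=\lfloor (n+d)/2\rfloor .
$$

Kurpisz, Leppänen and Mastrolilli [17] gave matching lower bounds for odd $n$ and even $d$. By Kaniewski, Lee and de Wolf [16], a certificate yields an algorithm, but only for a multiple of the polynomial that may be exponentially small. Van Dam [11] recovers $x$ with $n/2+O(\sqrt n)$ queries, but with an error.

Whether the polynomial method has a converse has been studied extensively. Bounded quadratics need one query after rescaling by a constant [1], whereas degree and query complexity can be exponentially far apart for partial functions [2]. The realizable polynomials are characterized by an SDP [6] and by completely bounded norms [5, 13]. For total Boolean functions, $O(d^3)$ classical queries suffice [19], and $n-1$ quantum queries suffice unless the function is AND up to negations [3]. Better exact algorithms exist for recursively composed functions [10]. We know of no earlier bound $(1-c)n$, with a constant $c>0$, that applies to all systems (1) of degree $o(n)$.

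We prove that (1) can always be realized with

$$
\frac n2+\min\Big\{\frac{3d}2+9\sqrt{n\ln (Kn)}+7,\ \ 2d+12\sqrt{n\ln (2n)}+9\Big\}
$$

queries or fewer (Theorem 4.3). For $2\le d=o(n)$, the worst-case complexity is consequently $(1/2+o(1))n$. For fixed $K$, the bound saves a linear number of queries whenever $d\le(1/3-\varepsilon)n$. If the algorithm may report failure with probability $1/2$, then $\omega$ parallel queries suffice for every $d$ (Theorem 3.2). This is optimal for $2\le d\le n$, and it implies the bound of [20]. The failure probability can be lowered to $\eta$ with $O(\sqrt{n\log(1/\eta)})$ more queries (Theorem 3.3).

The proofs start from the idea of [12, 20]: cut a matrix indexed by monomials near the middle degree, and reflect its upper part. We perform the cut with an orthogonal projection, which controls the norm of the resulting Gram matrix. This gives the results that allow failure.

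Removing failure is the main step. We place the cut in the tail of the binomial distribution, so that the desired Gram matrix is close to van Dam's in a weighted operator norm. The difference can then be removed exactly by one query, provided that a small reserve state is available. The reserve must also end with the correct output distribution, and arranging this is the last stage of the algorithm.

### 1.1 Notation and symbols

- $X:=\{-1,1\}^n$, $[n]:=\{1,\dots,n\}$ and $x_0:=1$. Matrices are real and indexed by $X$ unless stated otherwise. In a matrix expression, a function on $X$ stands for the corresponding diagonal matrix.
- $\chi_S(x):=\prod_{i\in S}x_i$ and $\chi:=\chi_{[n]}$. The vectors $e_S:=2^{-n/2}\chi_S$ form an orthonormal basis, and $\chi_Re_S=e_{S\triangle R}$.
- $V_r$ is the span of $\{e_S:|S|\le r\}$, and $P_r$ is the orthogonal projection onto $V_r$.
- $b_\ell:=2^{-n}\binom n\ell$ and $\beta_r:=b_0+\cdots+b_r$.
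- $J$ is the all-ones matrix. We write $\pm D\preceq A$ for $-A\preceq D\preceq A$.
- A symmetric matrix $D$ is *supported on* $V_r$ if its range lies in $V_r$. In that case $D\preceq A$ implies $D\preceq P_rAP_r$.

### 1.2 An illustrative example

The construction of Section 3 will be illustrated with $n=3$, $d=2$ and

$$
p_1=\frac{1+x_1x_2+x_1x_3+x_2x_3}{4},\qquad p_2=1-p_1. \tag{2}
$$

Here $p_1$ is the indicator of the two points with $x_1=x_2=x_3$. We have $\omega=2$ and $\beta_2=7/8$, and $V_2$ is the orthogonal complement of $\chi$.

### 1.3 Organization

Section 2 describes query algorithms by Gram matrices. Section 3 treats algorithms that may report failure. Section 4 removes the failure and derives consequences for Boolean functions and SDP relaxations. Section 5 discusses tightness, and Section 6 lists the remaining questions.

## 2 Preliminaries

### 2.1 Gram matrices of query algorithms

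A query maps a state $\bigoplus_{i=0}^n\psi_i$ to $\bigoplus_{i=0}^n x_i\psi_i$. Between queries, an algorithm applies isometries that do not depend on $x$.

**Definition 2.1.** We write $G\to G'$ if there are $Z_0,\dots,Z_n\succeq0$ with

$$
G=\sum_{i=0}^n Z_i,\qquad G'=\sum_{i=0}^n x_iZ_ix_i .
$$

We write $G\to_TG'$ if $T$ such steps lead from $G$ to $G'$.

The relation $\to$ is reflexive and symmetric, and it preserves the diagonal. The relation $\to_T$ is preserved by nonnegative linear combinations. It is also preserved by $G\mapsto gGg$ for any function $g$, since diagonal matrices commute.

The following fact is due to Barnum, Saks and Szegedy.

**Proposition 2.2** ([6]). *If $G_1,\dots,G_K\succeq0$ and $J\to_T\sum_jG_j$, then some $T$-query algorithm outputs $j$ on input $x$ with probability $G_j(x,x)$.*

Indeed, the initial states have Gram matrix $J$. States with Gram matrix $\sum_iZ_i$ can be mapped isometrically to the states $\bigoplus_iZ_i^{1/2}\delta_x$, where $\delta_x$ is the unit vector at $x$. A query then produces the Gram matrix $\sum_ix_iZ_ix_i$. At the end, the states are mapped to $\bigoplus_jG_j^{1/2}\delta_x$, and $j$ is measured.

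### 2.2 Level matrices

**Definition 2.3.** Let $L_\ell:=b_\ell^{-1}\sum_{|S|=\ell}e_Se_S^\top$. A *level matrix* is a matrix $\sum_\ell a_\ell L_\ell$ with all $a_\ell\ge0$. Its *mass* is $\sum_\ell a_\ell$.

Every diagonal entry of a level matrix equals its mass, and its operator norm is $\max_\ell a_\ell/b_\ell$. A positive semidefinite matrix is a level matrix exactly when it is diagonal in the basis $(e_S)$ and invariant under permutations of the variables.

We have $L_0=J$. For $\ell<n$, the choice $Z_0=0$ and

$$
Z_i=\frac1{(n-\ell)b_\ell}\sum_{|S|=\ell,\ i\notin S}e_Se_S^\top\qquad(i\in[n])
$$

shows that $L_\ell\to L_{\ell+1}$. Hence

$$
L_\ell\to_TL_{\ell'}\quad\text{whenever }|\ell-\ell'|\le T. \tag{3}
$$

In particular, $J\to_r A$ for every level matrix $A$ of mass one supported on $V_r$.

**Example 2.4.** The level matrix $P_r/\beta_r$ is the Gram matrix of the normalized states $\sum_{|S|\le r}\chi_S(x)|S\rangle$ used in [11]. These states can be prepared with $r$ parallel queries.

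## 3 Realization with a failure outcome

### 3.1 Cutting and reflecting

Let $p:X\to[0,1]$ have degree at most $d$, and let $\omega\le r\le n$. Let $\Pi$ be the orthogonal projection onto $\{v:p^{1/2}v\in V_r\}$. Define

$$
A:=p^{1/2}\Pi p^{1/2},\qquad B:=p^{1/2}(I-\Pi)p^{1/2},\qquad M:=\Pi+\chi(I-\Pi)\chi . \tag{4}
$$

The matrix $A$ is the shorted operator [4] of $p$ to $V_r$. The splitting $p=A+B$ takes the place of the chordal decomposition in [20].

**Lemma 3.1.** *The following hold.*

*(i) $B$ vanishes on $V_{r-d}$, and $pP_{r-d}\,p\preceq A$.*

*(ii) $M$ has unit diagonal, $0\preceq M\preceq 2I$, and the range of $p^{1/2}M$ lies in $V_r$.*

*(iii) $G:=A+\chi B\chi$ has diagonal $p$, is supported on $V_r$, and satisfies $0\preceq G\preceq2p$.*

*Proof.* Since $pV_{r-d}\subseteq V_r$, the space $p^{1/2}V_{r-d}$ lies in the range of $\Pi$. Thus $B$ vanishes on $V_{r-d}$. The matrix $p^{1/2}P_{r-d}\,p^{1/2}$ has norm at most one and range inside that of $\Pi$, so it is at most $\Pi$. This proves (i).

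Conjugation by $\chi$ preserves diagonals, so $M$ has unit diagonal. As a sum of two projections, $M$ lies between $0$ and $2I$. The range of $p^{1/2}\Pi$ lies in $V_r$ by definition. The range of $p^{1/2}(I-\Pi)$ is orthogonal to $V_{r-d}$, and $\chi$ maps $V_{r-d}^\perp$ onto $V_{n-r+d-1}$. The last space lies in $V_r$ because $r\ge\omega$. This proves (ii), and (iii) follows from $G=p^{1/2}Mp^{1/2}$. ∎

Apply the lemma to each $p_j$ in (1) with $r=\omega$, and call the resulting matrices $G_j$. Their sum is at most $2I$ and is supported on $V_\omega$, so it is at most $2P_\omega$. Therefore

$$
\frac{P_\omega}{\beta_\omega}=\sum_{j=1}^K\frac{G_j}{2\beta_\omega}+G_{\rm fail}\qquad\text{with }G_{\rm fail}\succeq0 .
$$

Also $1/2\le\beta_\omega\le1/2+O(d/\sqrt n)$. Example 2.4 and the measurement in Proposition 2.2 give our first result.

**Theorem 3.2.** *For every system (1), some algorithm with $\omega$ parallel queries outputs $j$ with probability exactly $p_j(x)/(2\beta_\omega)$ and otherwise reports failure. The failure probability is at most $\min\{1/2,\,O(d/\sqrt n)\}$.*

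### 3.2 Reducing the failure probability

Let $0<\eta\le1/2$ and $\gamma:=\sqrt{\eta/3}$. We use the small-error approximation of AND from [9]. For every $x\in X$, it provides a polynomial $u_x$ of degree at most $q=O(\sqrt{n\log(1/\eta)})$ with

$$
u_x(x)=1,\qquad |u_x(y)|\le\gamma\quad(y\ne x).
$$

Put $r:=\min\{n,\omega+q\}$ and fix $p=p_j$. Let $M$ be the matrix in (4) at order $\omega$, and let $\Pi$ be the projection at order $r$.

The vector $v:=M\delta_x$ satisfies $v(x)=1$, $\|v\|^2=M^2(x,x)\le2$ and $p^{1/2}v\in V_\omega$. Hence the pointwise product $u_xv$ lies in the range of $\Pi$, and

$$
\|u_xv-\delta_x\|^2\le\gamma^2(\|v\|^2-1)\le\gamma^2 .
$$

It follows that $\Pi(x,x)\ge1-\gamma^2$ for every $x$.

We correct the diagonal by inverting a kernel close to the identity, a device also used in [21]. Let $\Gamma(x,y):=\Pi(x,y)^2$. Row $x$ of $\Gamma$ has sum $\Pi(x,x)$, so the absolute values in row $x$ of $I-\Gamma$ sum to

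$$
(1-\Pi(x,x))(1+2\Pi(x,x))\le3\gamma^2=\eta .
$$

By the Neumann series, there is a function $h$ with $\Gamma h=\mathbf 1$ and $\|h-\mathbf1\|_\infty\le\eta/(1-\eta)$. In particular, $0\le h\le1/(1-\eta)$. Thus

$$
G_j:=(1-\eta)\,p^{1/2}\,\Pi h\Pi\,p^{1/2}
$$

has diagonal $(1-\eta)p_j$, is supported on $V_r$, and satisfies $0\preceq G_j\preceq p_j$. Summing gives $\sum_jG_j\preceq P_r\preceq P_r/\beta_r$, and we conclude as before.

**Theorem 3.3.** *For every system (1) and $0<\eta\le1/2$, some algorithm with at most $\omega+O(\sqrt{n\log(1/\eta)})$ parallel queries outputs $j$ with probability exactly $(1-\eta)p_j(x)$ and otherwise reports failure.*

Suppose that $p$ has values in $[0,c]$, where $c$ is the success probability in either theorem. Apply that theorem to $(p/c,\,1-p/c)$ and count failure as rejection.

**Corollary 3.4.** *A polynomial of degree at most $d$ with values in $[0,1/2]$ is the acceptance probability of an algorithm with $\omega$ queries. If its values lie in $[0,1-\eta]$ with $0<\eta\le1/2$, then $\omega+O(\sqrt{n\log(1/\eta)})$ queries suffice.*

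### 3.3 The construction for example (2)

Let $X_j$ be the set on which $p_j=1$, so that $|X_1|=2$ and $|X_2|=6$. The matrices for $p_j$ vanish outside the block $X_j\times X_j$. On that block, with $\chi$ viewed as a vector,

$$
A=I-\frac{\chi\chi^\top}{|X_j|},\qquad B=\frac{\chi\chi^\top}{|X_j|},\qquad G_j=I+\frac{J-\chi\chi^\top}{|X_j|}.
$$

Since $\chi$ sums to zero on $X_j$, the matrix $G_j$ annihilates $\chi$ and has norm two. Hence $\frac47(G_1+G_2)\preceq\frac87P_2$. Two parallel queries return the correct answer with probability $4/7$ and never return a wrong one.

## 4 Removing the failure outcome

Fix $\kappa\ge2$, which will be either $2$ or $K$. Set

$$
m:=n+1,\qquad w:=\big\lceil3\sqrt{n\ln(\kappa n)}\,\big\rceil,\qquad \tau:=e^{-2w^2/n},
$$

$$
k:=\lceil n/2\rceil+w,\qquad r:=k+d,\qquad s:=r+w .
$$

If $s\ge n$, the query bounds to be proved are at least $n$, and they follow from $J\to_nI=\sum_jp_j$. We therefore assume $s<n$. This forces $n\ge100$, and $\tau\le(\kappa n)^{-18}$ gives

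$$
128\,m^3\tau^{1/4}\le1,\qquad 12\,m^6\tau\le1/\kappa . \tag{5}
$$

We use Hoeffding's inequality [15] in the following form. A binomial or hypergeometric variable with at most $n$ trials exceeds its mean by $a$ or more with probability at most $e^{-2a^2/n}$. In particular, $1-\beta_k\le\tau$.

Errors will be measured against the level matrices

$$
C_t:=\sum_{\ell\le t}\min\{\tau,b_\ell\}\,L_\ell .
$$

Each $C_t$ has norm at most $1$ and mass at most $m\tau$. Comparing coefficients shows that, for a level matrix $A$,

$$
\|A\|\le\lambda\ \text{ and }\ \operatorname{mass}(A)\le\lambda\tau\quad\Longrightarrow\quad P_tAP_t\preceq\lambda C_t . \tag{6}
$$

### 4.1 Decomposing a matrix with zero diagonal

A query changes a Gram matrix by $\sum_i(x_iZ_ix_i-Z_i)$. We first write a given matrix in this form without asking for positivity. The point is to control both the size and the support of the summands.

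**Lemma 4.1.** *Let $D$ be symmetric with zero diagonal and $\pm D\preceq C_r$. Then there are symmetric matrices $Y_1,\dots,Y_n$ such that*

$$
D=\sum_{i=1}^n(x_iY_ix_i-Y_i),\qquad \pm Y_i\preceq2m^2C_s .
$$

*Proof.* Let $\mathcal E$ be the space of symmetric matrices with zero diagonal that are supported on $V_r$. For $E\in\mathcal E$, let $\|E\|_*$ be the least $\lambda$ with $\pm E\preceq\lambda C_r$. This is a norm.

*A random path.* Choose a uniform ordering of $[n]$ and an independent uniform subset $R\subseteq[n]$. Let $I_t$ consist of the first $t$ elements of the ordering, and put $R_t:=R\cap I_t$. Call a set $S$ with $|S|\le r$ *accepted* if

$$
|S\triangle R_t|\le s\quad(1\le t\le n)\qquad\text{and}\qquad|S\triangle R|\le r .
$$

For fixed $S$ and $t$,

$$
|S\triangle R_t|=|S\setminus I_t|+|(S\triangle R)\cap I_t| .
$$

The first term is hypergeometric and the second is binomial. Their means sum to $|S|(1-t/n)+t/2\le r$. Each exceeds its mean by $w/2$ with probability at most $\tau^{1/4}$. Moreover, $|S\triangle R|>r$ has probability at most $\tau$. By (5), the probability that $S$ is not accepted is at most

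$$
2n\tau^{1/4}+\tau\le\zeta^2,\qquad\text{where }\zeta:=\frac1{8m}.
$$

Let $Q$ be the random orthogonal projection onto the span of the accepted $e_S$, and put $Q':=P_r-Q$. Both commute with $C_r$, and $\mathbb E\,Q'\preceq\zeta^2P_r$.

*An approximate solution.* For $E\in\mathcal E$, define

$$
Y_i(E):=\mathbb E\big[\mathbf 1_{\{i\in R\}}\;\chi_{R_{t(i)-1}}\,QEQ\,\chi_{R_{t(i)-1}}\big],
$$

where $t(i)$ is the position of $i$ in the ordering. Telescoping along the path gives

$$
\mathcal T(E):=E+\sum_{i=1}^n\big(x_iY_i(E)x_i-Y_i(E)\big)
=\mathbb E[E-QEQ]+\mathbb E[\chi_R\,QEQ\,\chi_R]. \tag{7}
$$

The first expression has zero diagonal. The second is supported on $V_r$ by the definition of acceptance. Thus $\mathcal T$ maps $\mathcal E$ linearly into itself. We claim that its norm is at most $1/2$.

Let $\|E\|_*\le1$. Averaging $\chi_RE\chi_R$ over uniform $R$ leaves only the diagonal of $E$, which is zero. Hence

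$$
\mathcal T(E)=\mathbb E[E-QEQ]-\mathbb E[\chi_R(E-QEQ)\chi_R]. \tag{8}
$$

We have $E-QEQ=Q'E+QEQ'$. For any vector $v$ and $u:=C_r^{1/2}v$, it follows that

$$
|v^\top(E-QEQ)v|\le2\|u\|\,\|Q'u\|\le\zeta\|u\|^2+\zeta^{-1}\|Q'u\|^2 .
$$

In other words, $\pm(E-QEQ)\preceq N$, where $N:=\zeta C_r+\zeta^{-1}C_rQ'$.

For the first term of (8), we have $\mathbb E N\preceq2\zeta C_r\preceq C_r/4$. For the second, $\mathbb E[\chi_RN\chi_R]$ is a level matrix by permutation symmetry. It has the same trace as $\mathbb EN$, so its mass is at most $2\zeta m\tau=\tau/4$. By (5), it also satisfies

$$
\mathbb E[\chi_RN\chi_R]\preceq(\zeta+\zeta^{-1})\,\mathbb E[\chi_RC_r\chi_R]\preceq9m^2\tau I\preceq I/4 .
$$

By (6), its compression to $V_r$ is at most $C_r/4$. Since $\mathcal T(E)$ is supported on $V_r$, we obtain $\|\mathcal T(E)\|_*\le1/2$.

*An exact solution.* Put $E:=\sum_{j\ge0}\mathcal T^j(D)$. Then $\|E\|_*\le2$ and $E-\mathcal T(E)=D$. By (7), the matrices $Y_i:=-Y_i(E)$ satisfy the required identity. Finally,

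$$
\pm Y_i\preceq2\sum_{t=0}^{n-1}\mathbb E[\chi_{R_t}\,C_rQ\,\chi_{R_t}] .
$$

The right side is a level matrix, and it is supported on $V_s$ by the definition of acceptance. Its norm is at most $2n$ and its mass is at most $2nm\tau$. By (6), it is at most $2m^2C_s$. ∎

### 4.2 Correcting a Gram matrix with one query

We now restore positivity by adding matrices that the query leaves unchanged. Belovs and Yolcu [8] use a catalyst in a related way for state conversion.

**Lemma 4.2.** *Let $D$ be symmetric with zero diagonal and $\pm D\preceq2C_r$. If $G\succeq12m^4C_{s+1}$, then $G\to G+D$.*

*Proof.* Lemma 4.1, applied to $D/2$, gives $D=\sum_i(x_iY_ix_i-Y_i)$ with $\pm Y_i\preceq4m^2C_s$. Put

$$
Z_i:=4m^2(C_s+x_iC_sx_i)+Y_i\succeq0\qquad(i\in[n]).
$$

Then $x_iZ_ix_i-Z_i=x_iY_ix_i-Y_i$, and

$$
\sum_{i=1}^nZ_i\preceq4m^2\sum_{i=1}^n(2C_s+x_iC_sx_i).
$$

The right side is a level matrix supported on $V_{s+1}$, with norm at most $12m^3$ and mass at most $12m^4\tau$. By (6), it is at most $12m^4C_{s+1}\preceq G$. Thus $Z_0:=G-\sum_{i\ge1}Z_i$ is positive semidefinite, and Definition 2.1 applies. ∎

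### 4.3 Constructing the algorithm

**The target.** Apply Lemma 3.1 to each $p_j$ at order $r=k+d$, obtaining $A_j$, $B_j$ and $G_j$. Put

$$
G^*:=\sum_jG_j,\qquad B:=\sum_jB_j,\qquad U:=P_k/\beta_k .
$$

The matrix $B$ satisfies $0\preceq B\preceq I$ and vanishes on $V_k$, so $B\preceq I-P_k$. Since $G^*=I-B+\chi B\chi$,

$$
0\preceq G^*-P_k\preceq(I-P_k)+\chi(I-P_k)\chi . \tag{9}
$$

The right side is a level matrix of norm at most $2$ and mass at most $2\tau$. The level matrix $U-P_k$ has norm at most $1$ and mass at most $\tau$. Both $G^*$ and $U$ have unit diagonal and are supported on $V_r$. By (6), the matrix $D:=G^*-U$ satisfies the hypothesis of Lemma 4.2.

**The reserve.** Write

$$
F:=12m^4C_{s+1}=\sum_{\ell\le s+1}a_\ell L_\ell .
$$

We take the mass needed for $F$ out of $U$. Let $c:=\lfloor n/2\rfloor$, and define

$$
\phi(\ell):=\min\{\ell+w,\,c\},\qquad F':=\sum_{\ell\le s+1}a_\ell L_{\phi(\ell)} .
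$$

Then $F$ and $F'$ have equal mass, and

$$
|\ell-\phi(\ell)|\le d+2w+2\quad(\ell\le s+1),\qquad F'\preceq P_k/\kappa . \tag{10}
$$

The first inequality is immediate. For the second, note that $b_c\ge1/m$ and $b_{c-w}\le\tau$. If $\ell+w<c$, log-concavity of the binomial coefficients gives $b_\ell/b_{\ell+w}\le b_{c-w}/b_c\le m\tau$. The coefficient of $L_{\ell+w}$ in $F'$ is then at most $12m^4b_\ell\le12m^5\tau\,b_{\ell+w}$. The coefficient of $L_c$ is at most the mass of $F$, hence at most $12m^5\tau\le12m^6\tau\,b_c$. Now (5) yields (10).

Thus $U-F'+F$ is a level matrix of mass one, is supported on $V_{s+1}$, and dominates $F$. By (3) and Lemma 4.2,

$$
J\ \to_{s+1}\ U-F'+F\ \to\ G^*-F'+F . \tag{11}
$$

There are two ways to finish.

**Returning the reserve.** Take $\kappa=2$. By (9) and (10), $G^*-F'\succeq0$. We leave this part unchanged and use (3) to move $F$ to $F'$ in $d+2w+2$ steps. This reaches $G^*=\sum_jG_j$, where $G_j$ has diagonal $p_j$. The number of queries is

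$$
(s+2)+(d+2w+2)\le\frac n2+2d+4w+\frac92 .
$$

**Meeting the reserve halfway.** Take $\kappa=K$. For a matrix $Z$, define

$$
\Psi(Z):=\sum_{j<j'}(p_j-p_{j'})\,Z\,(p_j-p_{j'}).
$$

Since $\sum_jp_j=1$,

$$
Z+\Psi(Z)=K\sum_jp_jZp_j . \tag{12}
$$

By (10) and Lemma 3.1(i), $Kp_jF'p_j\preceq p_jP_k\,p_j\preceq A_j$. Hence

$$
H_j:=G_j-Kp_jF'p_j\succeq0 .
$$

By (12), the last matrix in (11) equals

$$
\sum_jH_j+\Psi(F')+F .
$$

Put $F'':=\sum_\ell a_\ell L_{\lfloor(\ell+\phi(\ell))/2\rfloor}$ and $t:=\lceil(d+2w+2)/2\rceil$. By (3) and (10), both $F\to_tF''$ and $F'\to_tF''$. The latter implies $\Psi(F')\to_t\Psi(F'')$, because $\Psi$ is a sum of conjugations by functions. After $t$ further steps we therefore reach

$$
\sum_jH_j+\Psi(F'')+F''=\sum_j\big(H_j+Kp_jF''p_j\big).
$$

Each summand on the right is positive semidefinite. Since $F'$ and $F''$ have the same diagonal, the $j$th summand has diagonal $p_j$. The number of queries is

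$$
s+2+t\le\frac{n+3d}2+3w+4 .
$$

Substituting the value of $w$ and applying Proposition 2.2, we arrive at the main result.

**Theorem 4.3.** *For every system (1) with $K\ge2$, there are an integer*

$$
T\le\frac n2+\min\Big\{\frac{3d}2+9\sqrt{n\ln (Kn)}+7,\ \ 2d+12\sqrt{n\ln (2n)}+9\Big\}
$$

*and matrices $G_j\succeq0$ with diagonals $p_j$ such that $J\to_T\sum_jG_j$. Consequently, some $T$-query algorithm outputs $j$ with probability exactly $p_j(x)$ on every input $x$.*

### 4.4 Boolean functions and a weaker SDP relaxation

Taking $(p_1,p_2)=(p,1-p)$ gives a bound on exact quantum query complexity.

**Corollary 4.4.** *Every function $p:X\to\{0,1\}$ of degree $d$ can be computed with certainty using at most $(n+3d)/2+9\sqrt{n\ln(2n)}+7$ queries. The same holds for a partial Boolean function that extends to a polynomial of degree $d$ with values in $[0,1]$ on all of $X$.*

The theorem also shows that exactness for binary POPs survives a weakening of the moment constraints. Let $f=\sum_Sf_S\chi_S$ have degree $d$. For $y=(y_S)_{S\subseteq[n]}$, let $M_T(y):=(y_{S\triangle S'})_{|S|,|S'|\le T}$ be the truncated moment matrix.

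Let $W_t$ be a symmetric matrix variable indexed by the sets of size at most $t$. For $i\in[n]$, let $W_{t+1}^{(i)}$ have the entries $W_{t+1}(S\triangle\{i\},S'\triangle\{i\})$, where $|S|,|S'|\le t$. Let $W_{t+1}^{(0)}$ be the corresponding unshifted submatrix. Consider

$$
\begin{array}{ll}
\text{maximize}&\sum_Sf_Sy_S\\
\text{subject to}&W_0=1,\qquad \pm M_T(y)\preceq W_T,\\
&W_{t+1}^{(i)}\preceq W_t\qquad(0\le t<T,\ 0\le i\le n).
\end{array} \tag{13}
$$

If the last constraints were equalities, each $W_t$ would be a moment matrix, and (13) would be a Lasserre-type relaxation of $\max_X|f|$. With inequalities, it is a dual program of the kind studied in [6, 13].

**Corollary 4.5.** *If $T\ge(n+3d)/2+9\sqrt{n\ln(2n)}+7$, the optimal value of (13) is $\max_X|f|$.*

*Proof.* For $x\in X$, the choice $y_S=\pm\chi_S(x)$, with a common sign, and $W_t(S,S')=\chi_{S\triangle S'}(x)$ is feasible. So the value is at least $\max_X|f|$.

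For the converse, normalize $\max_X|f|=1$ and apply Theorem 4.3 to $(1\pm f)/2$. For a matrix $Z$ supported on $V_t$, write $Z(x,x')=\sum\widehat Z(S,S')\chi_S(x)\chi_{S'}(x')$. The Gram matrix $G^{(t)}$ after $t$ steps is supported on $V_t$, and so are its summands $Z_i$. Every feasible point of (13) thus satisfies

$$
\langle W_{t+1},\widehat G^{(t+1)}\rangle=\sum_i\langle W_{t+1}^{(i)},\widehat Z_i\rangle\le\langle W_t,\widehat G^{(t)}\rangle .
$$

The initial value is $1$. Since $G_1-G_2$ has diagonal $f$,

$$
\sum_Sf_Sy_S=\langle M_T(y),\widehat G_1-\widehat G_2\rangle\le\langle W_T,\widehat G_1+\widehat G_2\rangle\le1 .\qquad∎
$$

## 5 Tightness of the bounds

We use Grigoriev's knapsack bound; see [18] for another proof. Here $|z|$ denotes the number of entries of $z$ equal to $-1$.

**Proposition 5.1** ([14]). *Let $n'\ge2$ and $a=\lfloor n'/2\rfloor$. The nonnegative function $(|z|-a)(|z|-a-1)$ on $\{-1,1\}^{n'}$ is not a sum of squares of polynomials of degree at most $a$.*

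Let $2\le d\le n$. Split $x=(y,z)$, where $y$ has $d-2$ entries and $z$ has $n'=n-d+2$ entries. Define

$$
p(y,z):=\alpha\,(|z|-a)(|z|-a-1)\prod_{i=1}^{d-2}\frac{1+y_i}2,
$$

with $\alpha>0$ chosen so that $p\le1/2$.

Suppose that a positive multiple of $p$ is an output probability of a $T$-query algorithm. By [7], it equals $\sum_jg_j^2$ with $\deg g_j\le T$. Each $g_j$ vanishes unless $y=(1,\dots,1)$. A nonzero $g_j$ therefore has the form $h_j(z)\prod_i(1+y_i)/2$, with $\deg h_j\le T-d+2$. Proposition 5.1 gives $T-d+2\ge a+1$, that is, $T\ge\omega$.

**Theorem 5.2.** *For $2\le d\le n$, there is a polynomial of degree $d$ with values in $[0,1/2]$, no positive multiple of which is an output probability of an algorithm with fewer than $\omega$ queries.*

In this range, the query counts in Theorem 3.2 and in the first part of Corollary 3.4 are therefore optimal. Theorem 3.3 is optimal up to its square-root term. Let $T(n,d)$ be the worst-case number of queries needed for polynomials of degree at most $d$ with values in $[0,1]$. Then

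$$
\Big\lfloor\frac{n+d}2\Big\rfloor\le T(n,d)\le\frac{n+3d}2+O(\sqrt{n\log n})\qquad(2\le d\le n).
$$

In particular, $T(n,d)=(1/2+o(1))n$ for $2\le d=o(n)$, and $T(n,d)=n/2+\Theta(d)$ for $d\ge\sqrt{n\log n}$.

## 6 Concluding remarks

The order $\lceil(n+d-1)/2\rceil$ at which Lasserre's hierarchy becomes exact has an algorithmic meaning. For $2\le d\le n$, it is the worst-case quantum query complexity of polynomials of degree $d$ with values in $[0,1/2]$. For $d=o(n)$, the same leading term $n/2$ suffices to realize every system (1) without failure.

Three questions remain. For polynomials attaining both $0$ and $1$, our bounds leave the coefficient of $d$ between $1/2$ and $3/2$, and Theorem 4.3 gives no saving when $d\ge n/3$. We do not know whether the term $\sqrt{n\log n}$ can be removed for small $d$. Finally, the lower bound of Section 5 concerns real-valued polynomials, so Corollary 4.4 might be improvable for total Boolean functions.
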